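# A Sharp Delay-Rate Threshold for Exactness of the Tight Mixed-Monotone Limit Box in Networks of Monostable Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition function encloses the trajectories of a nonlinear system in a box, and the tight decomposition function of Abate, Dutreix and Coogan gives the smallest such box. Tightness, however, does not say whether another method could do better. We study this question for the long-time limit of the box and for methods that tolerate delays and small perturbations. We consider Lipschitz systems that point into a box and in which each scalar state has one equilibrium when its inputs are frozen; the interactions need not be monotone. Each link carries a bounded delay of arbitrary size with $\dot\tau_{ij}\le\eta_{ij}$, where $\eta_{ij}>0$. The disturbance may reach each state with a constant lag, and an arbitrarily small additive perturbation is allowed. We prove that the limit box equals the worst-case limit set for every such system on a given graph if and only if the matrix with entries $\max\{1-\eta_{ij},0\}$ on the links has spectral radius less than one. For $n$ fully coupled states with a common rate bound, the condition is $\eta>(n-2)/(n-1)$. When it fails, there is a smooth system whose limit box is a cube and whose limit set is a point. As a second contribution, we show that the same threshold governs when a separable dissipation inequality for the undelayed system forces the box to shrink to a point.

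## I. Introduction

Mixed-monotonicity reduces the analysis of an $n$-dimensional system to one trajectory of a monotone embedding system in dimension $2n$. This trajectory bounds the reachable sets, and, when it starts from an inward-pointing box, it converges to an attractive *limit box* [2]. The bounds depend on a choice of decomposition function. Following the discrete-time work [3], Abate, Dutreix and Coogan [1] show that every Lipschitz system has a best choice, the *tight* decomposition function. Even this choice can be conservative, and state transformations sometimes improve on it [4]. It is therefore natural to ask what must be given up in order to obtain a smaller set.

One candidate is robustness to delay. Arguments based on nested boxes are known to survive delays, both for asynchronous iterations [5] and for differential equations [6], [7], [8]. Converse results are known in special settings:

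- for linear iterations [9] and finite-state iterations [10] under freely varying delays;
- for linear and Lotka–Volterra systems under constant off-diagonal delays [11];
- for tridiagonal monotone systems under delayed negative feedback, when the small-gain condition fails at the equilibrium [7].

None of these covers the continuous, non-monotone interactions for which the construction of [1] is needed. Nor do they treat the rate bound $\dot\tau\le\eta<1$, a standard hypothesis of Lyapunov–Krasovskii analysis [12], under which a delay can neither freeze a signal nor reorder it.

In this paper, we find exactly how much delay variation makes the limit box unimprovable for all networks of monostable scalar nodes on a given graph. For a common rate bound $\eta>0$ and a graph whose adjacency matrix $A$ has positive spectral radius, the condition is

$$\eta>1-1/\rho(A).$$

Above this threshold, every point of the limit box lies on a periodic solution of the delayed system with an arbitrarily small perturbation (Theorem 1). Thus no method that is robust in this sense can certify a smaller attractive set, of any shape. At the threshold and below it, such a method can replace a cube by a point (Theorem 2). The two theorems also give matching orders of growth for the delays needed as the threshold is approached. To our knowledge, no threshold of this kind was previously known.

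As a second contribution, we give a counterpart that involves no delays. A separable dissipation inequality with a margin larger than $\rho(A)$ forces the limit box to be a point, and no margin smaller than $\rho(A)$ does so in general (Proposition 2).

## II. Notation

We write $\preceq$ for the componentwise order and $[x,y]=\{z: x\preceq z\preceq y\}$. The southeast order is defined by $(x,x')\preceq_{\rm SE}(y,y')$ when $x\preceq y$ and $y'\preceq x'$; for boxes, it means $[y,y']\subseteq[x,x']$. The vector $y[i{:}s]$ is $y$ with its $i$th entry replaced by $s$. We use $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones, $\rho(\cdot)$ for the spectral radius, and $|I|$ for the Lebesgue measure of a set of times. We set $\operatorname{sgn}0=0$.

## III. Preliminaries

Consider

$$\dot x=F(x,w),\qquad x\in\mathbb R^n,\quad w\in\mathcal W=[\underline w,\overline w],\tag{1}$$

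with $F$ locally Lipschitz. The tight decomposition function of [1, Theorem 1] yields the embedding system $(\dot x,\dot{\widehat x})=e(x,\widehat x)$ on $\mathcal T=\{(x,\widehat x):x\preceq\widehat x\}$, where

$$e_i(x,\widehat x)=\min_{\substack{y\in[x,\widehat x],\ y_i=x_i\\ z\in\mathcal W}}F_i(y,z),\qquad e_{n+i}(x,\widehat x)=\max_{\substack{y\in[x,\widehat x],\ y_i=\widehat x_i\\ z\in\mathcal W}}F_i(y,z).\tag{2}$$

The function $e$ is locally Lipschitz, and its flow $\Phi^e$ preserves $\mathcal T$ and the order $\preceq_{\rm SE}$ [1], [2].

**Assumption 1 (Monostable nodes).** A compact box $\mathcal X_0=[\underline x,\overline x]$ is given such that, for all $i$ and all $(y,z)\in\mathcal X_0\times\mathcal W$, the function $s\mapsto F_i(y[i{:}s],z)$ is positive at $\underline x_i$, is negative at $\overline x_i$, and has exactly one zero $g_i(y,z)$ between them.

In the language of [7], each node has a characteristic. For instance, the assumption holds on a large box if $F_i=-k_ix_i+f_i(x,w)$, where $k_i>0$ and $f_i$ is bounded and independent of $x_i$.

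The function $g_i$ does not depend on $y_i$. It is continuous because it is bounded and has a closed graph. Moreover, $F_i(y,z)$ has the sign of $g_i(y,z)-y_i$.

Assumption 1 gives $0\preceq_{\rm SE}e(\underline x,\overline x)$. By [2, Theorem 1], the trajectory $\Phi^e(t;(\underline x,\overline x))$ therefore converges to an equilibrium $(a,b)$ of $e$. We call $\mathcal B=[a,b]\subseteq\mathcal X_0$ the *limit box*. By the sign property of $F_i$, the equation $e(a,b)=0$ is equivalent to

$$\min_{\mathcal B\times\mathcal W}g_i=a_i,\qquad \max_{\mathcal B\times\mathcal W}g_i=b_i\qquad\text{for all } i.\tag{3}$$

We next introduce delays. A *graph* is a family of sets $N_i\subseteq\{1,\dots,n\}\setminus\{i\}$. If $j\in N_i$, we call $(i,j)$ a *link* and say that $i$ *reads* $j$. The system (1) is *on the graph* if each $F_i$ depends only on $x_i$, on $w$, and on the $x_j$ with $j\in N_i$.

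Fix a rate bound $\eta_{ij}>0$ for each link, and consider

$$\dot x_i(t)=F_i\big(x^i(t),\,w(t-\sigma_i)\big)+v_i(t).\tag{4}$$

Here $x^i_j(t)=x_j(t-\tau_{ij}(t))$ for $j\in N_i$, and $x^i_j(t)=x_j(t)$ otherwise. The delays are *admissible* if the $\sigma_i$ are nonnegative constants and the $\tau_{ij}$ are bounded, nonnegative $C^1$ functions with $\dot\tau_{ij}\le\eta_{ij}$. Define $\Lambda=(\lambda_{ij})$ by

$$\lambda_{ij}=\max\{1-\eta_{ij},0\}\ \text{ on links},\qquad \lambda_{ij}=0\ \text{ otherwise},\tag{5}$$

and let $\overline\lambda<1$ be its largest entry.

**Definition 1.** An *$\varepsilon$-solution* is a solution of (4) for $t\ge0$ that takes values in $\mathcal X_0$, as does its continuous initial history. Its delays are admissible, and its inputs are piecewise continuous with $w(t)\in\mathcal W$ and $\|v(t)\|\le\varepsilon$. Let $\Omega^\varepsilon$ be the closure of the set of all limit points of $\varepsilon$-solutions as $t\to\infty$. The *worst-case limit set* is $\Omega=\bigcap_{\varepsilon>0}\Omega^\varepsilon$.

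For small $\varepsilon$, Assumption 1 makes $\mathcal X_0$ forward invariant for (4), so only the history is restricted. The set $\Omega^\varepsilon$ is the smallest closed set that all $\varepsilon$-solutions approach.

The following is a version of the known delay robustness of box arguments [5]–[8]. We include a proof to cover the perturbation.

**Proposition 1.** Under Assumption 1, $\Omega\subseteq\mathcal B$.

*Proof.* Let $\alpha$ and $\beta$ be the componentwise lower and upper limits of an $\varepsilon$-solution. Since the delays are bounded, $x^i(t)$ approaches $[\alpha,\beta]$. Suppose that $e_i(\alpha,\beta)>\varepsilon$. Then there are $r,c>0$ such that, for large $t$, $\dot x_i\ge c$ whenever $|x_i-\alpha_i|\le r$. Hence $x_i\ge\alpha_i+r$ eventually, which is a contradiction. Thus $e_i(\alpha,\beta)\le\varepsilon$, and likewise $e_{n+i}(\alpha,\beta)\ge-\varepsilon$.

Now let $p\in\Omega$. Letting $\varepsilon\to0$ and using compactness, we obtain $q=(\alpha,\beta)$ with $p\in[\alpha,\beta]\subseteq\mathcal X_0$ and $e(q)\preceq_{\rm SE}0$. For $h>0$ we have $q+he(q)\in\mathcal T$. Monotonicity and Lipschitz dependence on the initial state give

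$$\Phi^e(t+h;q)=\Phi^e(t;q+he(q))+o(h)\preceq_{\rm SE}\Phi^e(t;q)+o(h).$$

The trajectory from $q$ is therefore nonincreasing, and

$$\Phi^e(t;(\underline x,\overline x))\preceq_{\rm SE}\Phi^e(t;q)\preceq_{\rm SE}q.$$

Letting $t\to\infty$ gives $[\alpha,\beta]\subseteq\mathcal B$. ∎

## IV. Exactness of the Limit Box Above the Threshold

The optimization in (2) lets each node use any value of its neighbors at any time. In (4) there are two obstacles to doing so. First, when $\eta_{ij}<1$, values arrive in the order in which they were produced. Second, node $i$ can receive a value for one unit of time only if node $j$ held it for $\lambda_{ij}$ units, and holding that value places demands on the neighbors of $j$.

We remove the first obstacle by sweeping each node alternately up and down through its range. We remove the second by summing the demands along all walks in the graph. A similar weighted sum of push-forwards is used in [13] to make group actions on the circle Lipschitz.

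**Theorem 1.** Let (1) be a system on the graph that satisfies Assumption 1, and suppose that $\rho(\Lambda)<1$. Then $\Omega=\mathcal B$. Moreover, for every $p\in\mathcal B$ and $\varepsilon\in(0,1]$ there is a periodic $\varepsilon$-solution through $p$ whose delays are smooth, periodic, and at most

$$\frac{C}{\varepsilon^{2}}\cdot\frac{\mathbf 1^\top(I-\Lambda)^{-1}\mathbf 1}{1-\overline\lambda},\tag{6}$$

where $C$ depends only on $F$, $\mathcal X_0$ and $\mathcal W$.

*Proof.* By Proposition 1, it suffices to construct the periodic solution.

*Step 1: Ordered requests.* Let $K\ge1$ be a Lipschitz constant for $F$ in $x$ on $\mathcal X_0\times\mathcal W$. For each $j$, choose a finite set $U_j\subseteq[a_j,b_j]$ that contains $a_j,p_j,b_j$ and has gaps at most $\varepsilon/(2K)$. These sets can be chosen with at most $M=O(1/\varepsilon)$ elements each.

Fix $i$, and take the line segment in $\mathcal B\times\mathcal W$ from a minimizer of $g_i$ to a maximizer. For $u\in U_i$, let $(y^{iu},z^{iu})$ be the first point of the segment at which $g_i=u$. By (3) and the intermediate value theorem, these points exist and occur in increasing order of $u$. Every coordinate is monotone along a segment, so $u\mapsto y^{iu}_j$ is monotone.

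For $j\in N_i$, let $\pi_{ij}(u)$ be the largest element of $U_j$ that does not exceed $y_j^{iu}$. Then $\pi_{ij}:U_i\to U_j$ is nondecreasing or nonincreasing. We call $\pi_{ij}(u)$ the value that $(i,u)$ *requests* from $j$.

Suppose that, on some time interval, node $i$ receives the disturbance $z^{iu}$ and the values $x^i_j=\pi_{ij}(u)$ for all $j\in N_i$. Rounding has changed $F_i$ by at most $\varepsilon/2$. Hence a perturbation with $|v_i|\le\varepsilon$ turns the $i$th equation of (4) into

$$\dot x_i=F_i\big(y^{iu}[i{:}x_i],z^{iu}\big)+\tfrac{\varepsilon}{2}\operatorname{sgn}(u-x_i).\tag{7}$$

Both terms have the sign of $u-x_i$. From any state in $[\underline x_i,\overline x_i]$, the solution therefore reaches $u$ within time $D=2\|\overline x-\underline x\|/\varepsilon$ and stays there. The corresponding $v_i$ is piecewise continuous. The right side of (7) is one-sided Lipschitz, so the forward solution is unique and depends continuously on its initial state.

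*Step 2: Holding times.* We seek positive numbers $\ell_{ju}$, for $u\in U_j$, such that

$$\ell_{ju}=D+2+\sum_{i:\,j\in N_i}\lambda_{ij}\sum_{u'\in U_i:\ \pi_{ij}(u')=u}\ell_{iu'}.\tag{8}$$

Write this as $\ell=(D+2)\mathbf 1+P\ell$, where $P$ is nonnegative, and define $(\Sigma\ell)_j=\sum_u\ell_{ju}$. Each pair $(i,u')$ requests exactly one value from each $j\in N_i$, so $\Sigma P=\Lambda^\top\Sigma$. Consequently $\Sigma P^k\mathbf 1\preceq M(\Lambda^\top)^k\mathbf 1$. Since $\rho(\Lambda)<1$, the series $\ell=(D+2)\sum_{k\ge0}P^k\mathbf 1$ converges and solves (8). Its total satisfies

$$L:=\sum_{j,u}\ell_{ju}\le(D+2)M\,\mathbf 1^\top(I-\Lambda)^{-1}\mathbf 1.\tag{9}$$

*Step 3: The schedule.* Put $H=L/(1-\overline\lambda)$ and $T=2H$. For $k\in\mathbb Z$, *round* $k$ is the interval $[kH,kH+L]$. Divide it into consecutive *slots*, one of length $\ell_{iu}$ for each pair $(i,u)$. The slots of node 1 come first, then those of node 2, and so on. The slots of a given node are in increasing order of $u$ when $k$ is even, and in decreasing order when $k$ is odd.

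A slot $[s,s+\ell_{iu}]$ has *active part* $[s+1,s+\ell_{iu}]$ and *plateau* $[s+1+D,s+\ell_{iu}]$. The active parts are pairwise disjoint. Set $w=z^{iu}$ on the active part of each $(i,u)$ slot, and $w=\underline w$ at all other times.

*Step 4: The delays.* Fix a link $(i,j)$ and write $\lambda=\lambda_{ij}$. Let $\kappa=2$ if $\pi_{ij}$ is nondecreasing, and $\kappa=3$ otherwise. Then the slots of $i$ in round $k$ request values in the order in which the plateaus of $j$ offer them in round $k-\kappa$.

Group the slots of $i$ in each round into maximal *runs* that request the same value from $j$. Consider a run in round $k$ with start $s$ and length $R$. Let $s'$ be the start of the requested plateau in round $k-\kappa$. By (8), this plateau contains $[s',s'+\lambda R]$. Assign to the run the *offset* $s'-\lambda s$.

The offsets are nondecreasing from each run to the next:

- Within a round, $s$ increases by $R$, and $s'$ increases by at least $\lambda R$.
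- Between rounds, $s$ increases by at most $H$, and $s'$ increases by at least $H-L=\overline\lambda H$.

Let $\psi$ equal the offset of each run from one time unit after its start until the start of the next run. During the first time unit of each run, interpolate between the two offsets using a fixed smooth nondecreasing step. Then $\theta_{ij}(t)=\lambda t+\psi(t)$ is smooth, and

$$\dot\theta_{ij}\ge\lambda,\qquad\theta_{ij}(t+T)=\theta_{ij}(t)+T.$$

Furthermore, $\theta_{ij}$ maps the active part of every $(i,u)$ slot into a plateau of $(j,\pi_{ij}(u))$.

For $t\in[kH,(k+1)H]$, comparison with active times in rounds $k-1$ and $k+1$ gives

$$(k-4)H\le\theta_{ij}(t)\le(k-1)H+L\le kH.$$

Thus $\tau_{ij}(t)=t-\theta_{ij}(t)$ is $T$-periodic, takes values in $[0,5H]$, and satisfies $\dot\tau_{ij}\le1-\lambda\le\eta_{ij}$.

*Step 5: A periodic solution.* Let $\mathcal K$ be the set of $T$-periodic functions $x:\mathbb R\to\mathcal X_0$ that have Lipschitz constant at most $1+\max_{\mathcal X_0\times\mathcal W}\|F\|$ and satisfy $x_j=u$ on every $(j,u)$ plateau. This set is convex and compact in the uniform norm. It is nonempty, since it contains the linear interpolant of the plateau values.

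Given $x\in\mathcal K$, define $x_i^+$ as follows. Start at the end of a plateau of node $i$, with that plateau's value. Follow (7) on the active part of each $(i,u)$ slot, and follow

$$\dot\xi=F_i\big(x^i(t)[i{:}\xi],w(t)\big)$$

at all other times. Assumption 1 keeps $x_i^+$ in $[\underline x_i,\overline x_i]$. By Step 1, it takes the prescribed value on every later plateau, so it extends to a $T$-periodic function. Hence $x^+\in\mathcal K$.

The map $x\mapsto x^+$ is continuous by Step 1 and Grönwall's inequality, so it has a fixed point $x$ by Schauder's theorem. By Step 4, node $i$ receives its requested values throughout each of its active parts. Therefore $x$ is an $\varepsilon$-solution with all $\sigma_i=0$.

*Step 6: Passing through $p$.* Since $p_i\in U_i$, there is $s_i\in[0,T)$ with $x_i(s_i)=p_i$. The functions $\widetilde x_i(t)=x_i(t+s_i)$ solve (4) with perturbations $v_i(t+s_i)$ and delays

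$$\widetilde\tau_{ij}(t)=\tau_{ij}(t+s_i)+s_j-s_i+T,\qquad\widetilde\sigma_i=T-s_i.$$

These delays are admissible and at most $9H$, which gives (6) by (9). Finally, $\widetilde x(kT)=p$ for every $k$. ∎

**Remark 1.** The lags $\sigma_i$ are used only in Step 6. If they are required to vanish, Step 5 still gives a periodic $\varepsilon$-solution whose $i$th component covers $[a_i,b_i]$ for every $i$.

When the model already has an additive disturbance, the extra perturbation can usually be dropped.

**Special Case 1.** Suppose that $\rho(\Lambda)<1$ and that $\dot x=F(x,w)+\omega$, with disturbance $(w,\omega)\in\mathcal W\times[-r,r]^n$, satisfies Assumption 1 for $r=r_0>0$. Then $\Omega_r^0=\mathcal B_r$ for all but countably many $r\in(0,r_0)$, where subscripts indicate the dependence on $r$.

*Proof.* For $r'<r$, a sufficiently small perturbation can be absorbed into $\omega$. Theorem 1 and Proposition 1 then give $\mathcal B_{r'}\subseteq\Omega^0_r\subseteq\mathcal B_r$. The endpoints of $\mathcal B_r$ are thus monotone in $r$, and hence continuous outside a countable set. At a point of continuity, let $r'\uparrow r$ and use that $\Omega^0_r$ is closed. ∎

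## V. Conservatism of the Limit Box at and Below the Threshold

Equation (8) adds the demands of different readers, although two readers could share a plateau if they requested the same value. We now construct systems in which they can never share.

Assume that $\Lambda$ is irreducible and has a column with at least two positive entries. Discard the links with $\lambda_{ij}=0$. Let $c$ be the positive vector with $\Lambda c=\rho(\Lambda)c$ and $\sum_jc_j=1$. Fix $0<\gamma\le1/(100n^2)$.

Number the readers of each node $j$. If $i$ is its $k$th reader, put $m_{ij}=1-6k\gamma$, and define the *core* and the *window*

$$J_{ij}=[m_{ij}-\gamma,\ m_{ij}+\gamma],\qquad J'_{ij}=[m_{ij}-2\gamma,\ m_{ij}+2\gamma].$$

Let $\phi_{ij}:\mathbb R\to[0,1]$ be smooth, vanish outside $J_{ij}$, and equal 1 at $m_{ij}$. Consider

$$\dot x_i=-x_i+\prod_{j\in N_i}\phi_{ij}(x_j),\qquad\mathcal X_0=[-\gamma,1+\gamma]^n.\tag{10}$$

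**Theorem 2.** Let $\Lambda$ be irreducible and have a column with at least two positive entries. The system (10) satisfies Assumption 1 and has $\mathcal B=[0,1]^n$. If $\varepsilon\le\gamma$ and

$$(1-\rho(\Lambda))(\overline\tau+1)<\frac{\gamma\min_jc_j}{n+1},\tag{11}$$

then every $\varepsilon$-solution with all $\tau_{ij}\le\overline\tau$ satisfies $\limsup_{t\to\infty}\|x(t)\|\le\varepsilon$. In particular, $\Omega=\{0\}$ if $\rho(\Lambda)\ge1$.

*Proof.* The product in (10) is $g_i$, and it lies in $[0,1]$. So Assumption 1 holds, and (3) gives $\mathcal B\subseteq[0,1]^n$. Each $g_i$ attains both 0 and 1 on $[0,1]^n$, so $e(0,\mathbf 1)=0$. Monotonicity of $\Phi^e$ then gives the reverse inclusion.

Fix an $\varepsilon$-solution as in the statement. Call node $i$ *high* when $x_i\ge h:=1-6n\gamma$, and *low* otherwise. Call it *undriven* when the delayed product in its equation is zero. The windows of any one node are disjoint from each other and from the gap $Z=(1-10\gamma,1-8\gamma)$. All of these sets lie above $h$. We use three estimates.

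- **(a)** A high node satisfies $\dot x_i\le1+\gamma-h<7n\gamma$.
- **(b)** An undriven low node stays low, and an undriven high node satisfies $\dot x_i\le\gamma-h\le-1/2$. So a node that is undriven on an interval can be high only during its first $\mu:=14n\gamma$ time units. Note that $\mu\le1/(7n)$.
- **(c)** We always have $|\dot x_i|\le2$, so a crossing of $Z$ takes at least time $\gamma$.

*Step 1: The cost of keeping a reader high.* Within $[0,t]$, let $S_i(t)$ be the total time for which node $i$ is high, and let $E_{ij}(t)$ be the total time for which $x_j\in J'_{ij}$. We claim that, for each link and each $t\ge\overline\tau$,

$$E_{ij}(t)\ge\lambda_{ij}\big(S_i(t)-\overline\tau-2\mu\big).\tag{12}$$

The function $\theta(s)=s-\tau_{ij}(s)$ has $\dot\theta\ge\lambda_{ij}>0$, and it maps $[\overline\tau,t]$ injectively into $[0,t]$. Let

$$Q=\{s\in[\overline\tau,t]:x_j(\theta(s))\in J_{ij}\}.$$

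This set is closed, and $\theta(Q)$ contributes at least $\lambda_{ij}|Q|$ to $E_{ij}(t)$.

On each component $I$ of $[\overline\tau,t]\setminus Q$, node $i$ is undriven. By (b), it is high there for at most $\min\{|I|,\mu\}$ time units. All but at most two components have both endpoints in $Q$. For such a component, $x_j$ lies in the core at both ends of $\theta(I)$, and there are two cases.

- If $x_j$ stays in the window on $\theta(I)$, this interval contributes at least $\lambda_{ij}|I|$ to $E_{ij}(t)$.
- Otherwise, $x_j$ crosses one of the two components of $J'_{ij}\setminus J_{ij}$ upward, either when leaving or when returning. By (a), this takes at least $\gamma/(7n\gamma)\ge\mu$ time units.

In both cases the contribution is at least $\lambda_{ij}\min\{|I|,\mu\}$. Summing these disjoint contributions proves (12).

*Step 2: A bound on the time in the gap.* Let $G_j(t)$ be the total time in $[0,t]$ for which $x_j\in Z$. By disjointness,

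$$S_j(t)\ge G_j(t)+\sum_{i:\,j\in N_i}E_{ij}(t).$$

Multiply by $c_j$, sum over $j$, and apply (12). Writing $\rho=\rho(\Lambda)$, we obtain

$$\sum_jc_jG_j(t)\le(1-\rho)\sum_ic_iS_i(t)+\rho(\overline\tau+2\mu)\le\max\{1-\rho,0\}\,t+\rho(\overline\tau+2\mu).\tag{13}$$

Put $R=(n+1)(\overline\tau+1)$, and let $j$ be a node with at least two readers. Suppose that $x_j$ visits each of its cores in every interval $[s,s+R]$ with $s\ge0$. Then it crosses $Z$ in each such interval, so $G_j(kR)\ge k\gamma$ by (c). Letting $k\to\infty$ in (13) gives $c_j\gamma\le\max\{1-\rho,0\}R$, contrary to (11). Hence $x_j$ avoids some core $J_{ij}$ throughout some interval $[s,s+R]$.

*Step 3: Extinction.* That reader $i$ is undriven on $[s+\overline\tau,s+R]$. By (b), it is low on $[s+\overline\tau+1,s+R]$. A low node avoids all its cores, so the argument repeats for the readers of $i$. By irreducibility, all nodes are low on $[s+n(\overline\tau+1),s+R]$.

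This interval is longer than $\overline\tau$. Every node is therefore undriven from time $s+R$ until some node becomes high, and by (b) this never happens. Thus $\dot x=-x+v$ from then on, and $\limsup\|x(t)\|\le\varepsilon$.

If $\rho\ge1$, then (11) holds for every $\overline\tau$. Since $x\equiv0$ is a solution, $\Omega=\{0\}$. ∎

Combining the two theorems gives the threshold.

**Corollary 1.** Fix a graph and rate bounds $\eta_{ij}>0$. Then $\Omega=\mathcal B$ for every system on the graph satisfying Assumption 1 if and only if $\rho(\Lambda)<1$. If all rate bounds equal $\eta$ and the adjacency matrix $A$ has $\rho(A)>0$, the condition is $\eta>\eta^*:=1-1/\rho(A)$.

*Proof.* Sufficiency is Theorem 1. If $\rho(\Lambda)\ge1$, take an irreducible principal submatrix with the same spectral radius. One of its columns sums to at least 1. All entries are less than 1, so this column has at least two positive entries. Use (10) on the corresponding nodes and $\dot x_i=-x_i$ on the others. By Theorem 2, $\Omega=\{0\}\ne\mathcal B$. The last claim follows from $\Lambda=\max\{1-\eta,0\}A$. ∎

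**Remark 2.** Take a strongly connected graph with $\rho(A)>1$, fix $\varepsilon\in(0,\gamma]$, and let $\eta\downarrow\eta^*$. Then $1-\rho(\Lambda)=\rho(A)(\eta-\eta^*)$. Since $\mathbf 1\preceq c/\min_jc_j$, we have

$$\mathbf 1^\top(I-\Lambda)^{-1}\mathbf 1\le\frac1{(1-\rho(\Lambda))\min_jc_j}.$$

By (6), delays of size $O(1/(\eta-\eta^*))$ suffice to make any point of $\mathcal B$ a limit point. By (11), delays of this order are necessary for (10), which does not depend on $\eta$.

We next compare the limit box with a standard Lyapunov argument for the undelayed system. Let $x^*\in\mathcal X_0$. A *separable certificate with gains $\Lambda$* consists of $C^1$ functions $V_i$ and continuous functions $q_{ij},r_i\ge0$, with $r_i$ vanishing only at $x_i^*$, such that

$$V_i'(x_i)F_i(x,w)\le-r_i(x_i)-\sum_{k:\,i\in N_k}q_{ki}(x_i)+\sum_{j\in N_i}\lambda_{ij}q_{ij}(x_j)\tag{14}$$

on $\mathcal X_0\times\mathcal W$. Even with all gains equal to 1, summing (14) gives $\frac d{dt}\sum_iV_i\le-\sum_ir_i$, which proves that solutions of (1) in $\mathcal X_0$ converge to $x^*$. A common gain $\lambda<1$ thus represents a margin of $1/\lambda$.

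**Proposition 2.** If a system satisfying Assumption 1 has a separable certificate with $\rho(\Lambda)<1$, then $\mathcal B=\{x^*\}$. If $\Lambda$ is irreducible and $\rho(\Lambda)>1$, then for small $\gamma$ the system (10) has a separable certificate with gains $\Lambda$ and quadratic $V_i$, although $\mathcal B=[0,1]^n$.

*Proof.* Let $\nu_i$ be the maximum of $r_i+\sum_kq_{ki}$ on $[a_i,b_i]$, attained at $u$. By (3) and continuity of $g_i$, there is $(y,z)\in\mathcal B\times\mathcal W$ with $y_i=u$ and $F_i(y,z)=0$. Evaluating (14) at these points gives $0\preceq\nu\preceq\Lambda\nu$. Hence $\nu=0$, so each $r_i$ vanishes on $[a_i,b_i]$. This proves the first claim.

For the second, write $\rho=\rho(\Lambda)$ and choose $\gamma$ so that $\rho h^2>1$. Put $V_i(s)=c_is^2$ and $q_{ij}=c_j\phi_{ij}^2/\rho$, with $q_{ij}=0$ on discarded links. Since $0\le g_i\le\phi_{ij}(x_j)$ and $c_i=\sum_j\lambda_{ij}c_j/\rho$,

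$$V_i'F_i\le-c_ix_i^2+c_ig_i^2\le-c_ix_i^2+\sum_j\lambda_{ij}q_{ij}(x_j).$$

The cores of node $i$ are disjoint and lie above $h$, so $\sum_kq_{ki}(s)\le c_is^2/(\rho h^2)$. Thus (14) holds with $x^*=0$ and $r_i(s)=c_i\big(1-1/(\rho h^2)\big)s^2$. ∎

## VI. Examples

**Example 1.** The system

$$\dot x_1=-x_1-x_1^3-x_2-w,\qquad\dot x_2=-x_2-x_2^3+x_1+w^3,\qquad w\in[-2,2],$$

from [2, Example 2] satisfies Assumption 1 on $[-3,3]^2$. Its limit box is computed there to be approximately $[-1.37,1.37]\times[-1.95,1.95]$. Here $\rho(A)=1$. By Theorem 1, the entire limit box is the worst-case limit set for every $\eta>0$.

**Example 2.** On the complete graph with $n$ nodes, $\rho(A)=n-1$, so $\eta^*=(n-2)/(n-1)$. For $n=3$, take $\gamma=1/900$ and bumps $\phi_1,\phi_2$ as in Section V, centered at $1-6\gamma$ and $1-12\gamma$. Then (10) becomes

$$\dot x_i=-x_i+\phi_1(x_{i+1})\,\phi_2(x_{i+2}),$$

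with indices taken modulo 3. For this one smooth system,

$$\Omega=\{0\}\ \text{ if }0<\eta\le\tfrac12,\qquad\Omega=[0,1]^3\ \text{ if }\eta>\tfrac12.$$

## VII. Discussion and Conclusion

For networks of monostable nodes with $\rho(\Lambda)<1$, one trajectory of the tight embedding system computes the worst-case limit set exactly. Any smaller attractive set, whether found by transformations, Lyapunov functions or other means, must fail for some admissible delays and an arbitrarily small perturbation. When $\rho(\Lambda)\ge1$, the box can lose almost all information. It records which values a node can take, but not that the node must divide its time among readers who need different values.

The results concern the limit box rather than finite-time reachable sets, and the threshold is a worst case over the systems on a graph. Monostability cannot simply be dropped: the scalar system $\dot x=x-x^3$ on $[-2,2]$ has $\mathcal B=[-1,1]$ but $\Omega=\{-1,0,1\}$.

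The rate bound is one-sided, and the delays of Theorem 1 may decrease quickly. Theorem 2 applies equally under $|\dot\tau_{ij}|\le\eta_{ij}$, but we do not know whether Theorem 1 does. We also do not address the question in [7] about periodic orbits under constant delays.
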